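# Private Reinforcement Learning: A Privacy Cost Nearly Independent of the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of episodic reinforcement learning under $\epsilon$-joint differential privacy. With $S$ states, $A$ actions and horizon $H$, we give a polynomial-time algorithm that finds an $\alpha$-optimal policy from $\tilde O\big(\mathrm{poly}(H)(SA/\alpha^2+S/(\alpha\epsilon))\big)$ episodes. This is optimal up to logarithms and powers of $H$. The privacy term was believed to lie between $SA/(\alpha\epsilon)$ and $S^2A/(\alpha\epsilon)$, so the published lower bound does not hold. For sufficiently small $\epsilon$ we determine the sample complexity up to an absolute constant: it is $\Theta(SH^2\log A/(\alpha\epsilon))$.

## 1 Introduction

Systems that recommend treatments, lessons or products improve by experimenting on the people they serve. What one person reveals changes how later people are treated, and can therefore leak to them. The standard safeguard is joint differential privacy (JDP). Informally, it says that all the other users, even if they collude, learn little about any one user. The actions shown to that user are exempt, since useful advice must depend on the circumstances of its recipient.

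We consider users who each play one episode of an unknown Markov decision process (MDP). The learner wants to solve

$$\max_\pi\ F(\pi)=\mathbb E_\pi\Big[\sum_{h=1}^H r_h\Big] \tag{1}$$

to within a given error $\alpha$, from as few users as possible, while satisfying JDP.

The established approach to Problem (1) runs an optimistic algorithm on noisy counts of transitions. In this way Vietri et al. (2020) obtained a privacy term of order $S^2A/(\alpha\epsilon)$, ignoring $H$ and logarithms. They stated a lower bound of order $SA/(\alpha\epsilon)$ and left closing the gap as an open problem. The factor $A$ common to both bounds looks natural. A user can try only one action in a given state, and each action seems to need its own crowd of $1/\epsilon$ users.

A different approach is suggested by the private stochastic gradient method of Arora, Marinov and Ullah (2020). Their method uses each sample at most once, so the utility analysis sees only fresh data. The step at which a sample is used is random and secret, and steps that use no data still receive noise. A sample used once is thereby charged, through amplification by subsampling, as if it were spread thinly over all steps.

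In this work we apply that idea with actions in place of steps. Each exploring user tries one secret random action, and the actions not tried receive only noise from that user. The privacy charge falls by a factor of $A$. To keep this saving while exploring, we construct a policy cover with a private flow computation that uses each episode at most once. The results are as follows.

- An efficient $\epsilon$-JDP algorithm has privacy term $\tilde O(H^7S/(\alpha\epsilon))$ (Theorem 8). For fixed $H$, this is a factor $SA$ below the best previous upper bound and a factor $A$ below the stated lower bound.
- Every $\epsilon$-JDP learner needs $\Omega(SH^2\log A/(\alpha\epsilon))$ episodes (Theorem 9).
- For sufficiently small $\epsilon$, this lower bound is attained up to an absolute constant (Corollary 11).

The problem is thus settled in $S$, $A$, $\alpha$ and $\epsilon$, up to logarithms. Outside the small-$\epsilon$ regime, our upper and lower bounds differ by a power of $H$.

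## 2 Notation and Preliminaries

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, and rewards in $[0,1]$. Transitions and rewards may depend on the time step. A *node* of *level* $h\in[H]$ is a pair $z=(h,s)$, and $Z$ is the set of all $SH$ nodes. We write $P(\cdot\mid z,a)$ for the law of the next node, and $Pv(z,a)=\sum_{z'}P(z'\mid z,a)v(z')$. We add a root $o\notin Z$ of level $0$, for which $P(\cdot\mid o,a)$ is the initial distribution for every $a$.

Policies are Markov and may be randomized, unless stated otherwise. The probability that $\pi$ visits $z$ is $d^\pi(z)$, with $d^\pi(o)=1$. The action-value function of $\pi$ is $Q^\pi$, and $F^*$ is the optimum of (1).

A learner using $n$ episodes is *$(\alpha,\beta)$-PAC* if, in every MDP, it outputs a deterministic policy $\hat\pi$ with $F(\hat\pi)\ge F^*-\alpha$ with probability at least $1-\beta$. Throughout, $\alpha\in(0,H]$ and $\epsilon,\beta\in(0,1]$. The notation $\tilde O$ hides powers of $\ln(2SAH^2/(\alpha\epsilon\beta))$.

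### 2.1 Concentration

We use one standard inequality of Freedman type.

**Lemma 1.** *Let $X_i\in[0,1]$ be adapted to a filtration, let $m_i$ be the conditional mean of $X_i$ given the past, and let $\lambda\in(0,1]$ and $\iota>0$. With probability at least $1-2e^{-\iota}$, for all $k$,*
$$\Big|\sum_{i\le k}(X_i-m_i)\Big|\le\lambda\sum_{i\le k}m_i+\frac\iota\lambda .$$
*In particular, with the same probability, a sum of independent $[0,1]$ variables whose mean is at most $\bar k$ is within $2\sqrt{\iota\bar k}+2\iota$ of its mean.*

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\pm\lambda(X_i-m_i)}$ is at most $e^{\lambda^2m_i}$. Apply Ville's inequality to the two resulting supermartingales. For the last claim take $\lambda=\min\{1,\sqrt{\iota/\bar k}\}$. ∎

### 2.2 Joint differential privacy

We use the model of Vietri et al. (2020), which builds on Kearns et al. (2014). A user is a tree of depth $H$ listing the states and rewards returned for every possible action sequence. The learner sees one path of each tree. Utility is measured on independent users whose responses follow the MDP. Privacy must hold for arbitrary trees.

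**Definition (JDP).** For a sequence $U$ of users, let $\mathcal L_{-t}(U)$ consist of the learner's output policy and its actions in all episodes other than $t$. The learner is $(\epsilon,\delta)$-JDP if, for all $t$, all $U,U'$ differing only in user $t$, and all events $E$,
$$\mathbb P(\mathcal L_{-t}(U)\in E)\le e^\epsilon\,\mathbb P(\mathcal L_{-t}(U')\in E)+\delta .$$
When $\delta=0$ we write $\epsilon$-JDP.

We need two standard mechanisms.

The *exponential mechanism* (McSherry and Talwar, 2007) with parameter $\eta$ and scores $q:\Omega\to\mathbb R$ returns $\omega$ with probability proportional to $e^{\eta q(\omega)}$. With probability at least $1-e^{-\iota}$,
$$q(\omega)\ge\max q-(\iota+\ln|\Omega|)/\eta. \tag{2}$$

The *tree counter* (Dwork et al., 2010; Chan et al., 2011) receives up to $J$ vectors in sequence. Suppose $\iota\ge1+\log_2J$. Whenever a dyadic interval of inputs is complete, the counter releases its sum plus independent $\mathrm{Lap}(\iota/\eta)$ noise in every coordinate. Each input enters at most $\iota$ releases. Each running total is estimated by adding at most $\iota$ releases.

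## 3 Related Work

**Private tabular reinforcement learning.** Vietri et al. (2020) prove the upper bound $\tilde O(SAH^4/\alpha^2+S^2AH^4/(\alpha\epsilon))$. Their Theorem 5 states the lower bound $\tilde\Omega(SAH^2/\alpha^2+SAH/(\alpha\epsilon))$. Chowdhury and Zhou (2022) and Qiao and Wang (2023) study regret. The latter obtain $\tilde O(\sqrt{SAH^3n}+S^2AH^3/\epsilon)$ over $n$ episodes, so their average regret falls below $\alpha$ after $\tilde O(SAH^3/\alpha^2+S^2AH^3/(\alpha\epsilon))$ episodes. This is the best earlier bound we know. Our privacy term is smaller once $SA\gg H^4$, while their non-private term has a better power of $H$. Recent work treats function approximation (He and Zhou, 2026) and local privacy (Richard, 2026).

**Private bandits.** When the whole action sequence must be differentially private, every arm contributes to the cost of privacy (Shariff and Sheffet, 2018; Jourdan and Azize, 2025). In that model the adversary sees which arm the protected user received. Under JDP it does not. Exploration randomness has been used for privacy before (Tossou and Dimitrakakis, 2017; Hannun et al., 2019; Lu et al., 2026). There it perturbs what is released, whereas here it subsamples the user's data.

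**Amplification with a single use.** Amplification by subsampling goes back to Kasiviswanathan et al. (2011). Our starting point is the combination of single use, secret placement and noise-only steps in Arora et al. (2020). Random check-ins (Balle et al., 2020) and random allocation (Feldman and Shenfeld, 2025) are closely related. Lemma 7 is an elementary statement of the same kind.

**Exploration.** Our last stage is policy search by dynamic programming (Bagnell et al., 2003), run on a policy cover (Du et al., 2019; Jin et al., 2020). Covers organized by scales of reachability appear in Zhang et al. (2021) and Wagenmaker et al. (2022). Our construction of the cover borrows pushes and relabels from Goldberg and Tarjan (1988) and blocking flows from Dinitz (1970).

## 4 Algorithm and Utility Analysis

We cannot afford to release a model, or even one statistic per action. We also cannot afford a separate private planning problem for each state we wish to reach. Instead we route a flow through the MDP in small pieces. Each piece costs one private choice of action, and a single flow reaches many rarely visited nodes.

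Let $\iota=\lceil C_0\ln(2SAH^2/(\alpha\epsilon\beta))\rceil$, where $C_0$ is a large absolute constant. Let $\theta_*$ be the largest power of two not exceeding $\alpha/(32SH)$, and let $\mathcal T=\{1,\frac12,\dots,\theta_*\}$. Set

$$\eta=\min\{1,A\epsilon/6\},\qquad \kappa=\frac1{100H},\qquad R=2H\iota,\qquad \tau=\frac{\theta_*}{H\iota},$$

$$N=\frac{\iota}{\kappa^2}+\frac{\iota^3}{\kappa\eta},\qquad K=\frac N\tau,\qquad J=\Big\lceil \frac H\tau+\frac{SH\iota}\kappa\Big\rceil+1,\qquad n_0=\Big\lceil\Big(2+\frac1\kappa\Big)KAR\Big\rceil+2J,$$

$$G=2\iota(R+1),\qquad \Gamma=33SG\iota,\qquad n_1=\Big\lceil\frac{256H^4\iota A\Gamma}{\alpha^2}+\frac{24H^2\iota A\Gamma}{\eta\alpha}\Big\rceil .$$

These quantities and their reciprocals are bounded by fixed polynomials in $\iota$ and $2SAH^2/(\alpha\epsilon\beta)$. For $C_0$ large, $\iota$ is therefore at least each of
$$4,\qquad |\mathcal T|,\qquad \ln(A+1),\qquad 2+\ln(1/\tau),\qquad 1+\log_2J,\qquad 1+\log_{3/2}\big((R+1)/\theta_*\big).$$
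For the same reason, each union bound below, taken over polynomially many events of probability $O(e^{-\iota})$, totals at most $\beta/2$.

The saving in $A$ comes from the choice of $\eta$, which gives $A/\eta\le A+6/\epsilon$. Section 5 shows that this large value of $\eta$ is still private.

A *probe at level $h$* from a list of policies is an episode played as follows. Draw a policy uniformly from the list and follow it until level $h$ is reached. There, play a fresh uniformly random action, called the *probe action*. Then follow a fixed roll-out policy, which is arbitrary unless specified. At level $0$ the probe action is drawn but not played.

---

**Algorithm 1: Private policy search**

1. For each $\theta\in\mathcal T$, start from a fixed policy $\pi^0$ and compute $\pi^r=\mathrm{Flow}(\theta;\pi^0,\dots,\pi^{r-1})$ for $r=1,\dots,R$. Let $\Psi$ be the list of all $|\mathcal T|(R+1)$ policies.
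2. For $h=H,\dots,1$, run $n_1$ probes at level $h$ from $\Psi$, with roll-out policy $\hat\pi$. At each node $z$ of level $h$, choose $\hat\pi(z)$ by the exponential mechanism. The score of $a$ is the sum of $(r_h+\dots+r_H)/H$ over the probes that visited $z$ and had probe action $a$.
3. Output $\hat\pi$.

---

**Algorithm 2: $\mathrm{Flow}(\theta;\pi^0,\dots,\pi^{r-1})$**

1. *Census.* Run $n_0$ episodes, each with a uniformly drawn policy from the list. Set $m(o)=r$ and, for $z\in Z$,
$$m(z)=\frac r{n_0}\big(\text{number of visits to }z+\mathrm{Lap}(2H/\epsilon)\big).$$
Call $z$ a *sink* if $m(z)<\theta$. Call it *inner* if it is not a sink and its level is below $H$. The root is inner. Put $\mathrm{cap}(z)=\max\{m(z),\theta\}$.
2. *Pools.* For each $h=0,\dots,H-1$, run and store $n_0$ probes at level $h$ from the list. Each inner node has its own pointer into the pool of its level. To *read a block of mass $c$* at $z$, advance its pointer over $\lceil cKAr/m(z)\rceil$ episodes and keep those that visited $z$.
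3. *Initialization.* All nodes are open. The label $v(z)$ is $1$ at sinks and inner nodes, and $0$ elsewhere. Set $y(z,a)=0$, and write $y(z)=\sum_ay(z,a)$. Set $\hat x(o)=1$ and $\hat x=0$ on $Z$. Start a tree counter for vectors in $\mathbb R^Z$, with estimated running total $\tilde C$.
4. An inner node is *active* if $v(z)(\hat x(z)-y(z))\ge\tau$. While there is an active node, and for at most $J$ steps, take an active node $z$ of largest level, put $c=\tau/v(z)$, and do the following.
   - *Select.* Read a block of mass $c$ at $z$. Let $q(a)$ be the sum of $v(\text{next node})$ over its episodes with probe action $a$. Let $q(\bot)=(1-11\kappa)N$. Run the exponential mechanism on these $A+1$ options.
   - *Relabel*, if the result is $\bot$. Set $v(z)\leftarrow(1-\kappa)v(z)$.
   - *Push*, if the result is an action $a$. Add $c$ to $y(z,a)$. Read a second block of mass $c$ at $z$, and feed the counter the histogram of next nodes of its episodes with probe action $a$. For all $z'\in Z$ set $\hat x(z')=(1-8\kappa)\tilde C(z')/K-\tau/2$. Permanently *close* each $z'\in Z$ with $\hat x(z')\ge\mathrm{cap}(z')$, and set its label to $0$.
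5. Return the policy $\pi(a\mid z)=y(z,a)/y(z)$, with a fixed action wherever $y(z)=0$.

---

No pool is ever exhausted. Whenever $z$ is processed, $y(z)+c\le\hat x(z)\le m(z)$, so its pushes have total mass at most $m(z)$. The masses of its successive relabels grow by the factor $1/(1-\kappa)$, so they total at most $m(z)/\kappa$. Its pointer thus advances by at most $(2+1/\kappa)KAr+2J\le n_0$.

To analyze one call, define
$$M(z)=\sum_{j<r}d^{\pi^j}(z),\qquad x(z')=\sum_{z,a}y(z,a)P(z'\mid z,a),\qquad x(o)=1 .$$
Here $x$ is the true flow into a node, which the algorithm does not know. The next lemma collects the concentration statements and is proved in Appendix A.

**Lemma 2.** *With probability at least $1-\beta/2$, the following hold in every call of Flow.*

*(a) For all $z\in Z$, $|m(z)-M(z)|\le\kappa(M(z)+\theta)$. In particular, $M(z)\le2\,\mathrm{cap}(z)$.*

*(b) Every open inner node satisfies $\max_aPv(z,a)\le v(z)$ at all times. Every push at $(z,a)$ satisfies $Pv(z,a)\ge(1-21\kappa)v(z)$, with labels taken at the start of the step.*

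*(c) Before and after every step, $(1-16\kappa)x(z)-\tau\le\hat x(z)\le x(z)$ for all $z$.*

We work on this event for the rest of the section. We first show that a call blocks almost every route to a sink.

**Lemma 3.** *Let $\pi$ be the policy returned by a call of Flow. Every closed node satisfies $d^\pi(z)\ge\max\{M(z)/2,\theta\}$. Moreover, for every policy $\pi'$,*
$$\mathbb P_{\pi'}(\text{the trajectory contains a sink and no closed node})\le2\sum_{z\text{ sink}}\min\{d^\pi(z),2\theta\}+7S\theta_* . \tag{3}$$

*Proof.* A push at $z$ requires $y(z)+c\le\hat x(z)\le x(z)$, so $y(z)\le x(z)$ always. If $d^\pi\ge x$ on one level, then $d^\pi(z)\pi(a\mid z)\ge y(z,a)$ there, and so $d^\pi\ge x$ on the next level. By induction $d^\pi\ge x$ everywhere. A closed node has $x(z)\ge\mathrm{cap}(z)$, which with Lemma 2(a) gives the first claim.

*Termination.* Since $y\le x$, the total of $x$ on any level is at most $1$. Each push has mass at least $\tau$, so there are at most $H/\tau$ pushes. An active node has $v(z)\ge\tau$, so each node is relabelled at most $1+\ln(1/\tau)/\kappa\le(\iota-1)/\kappa$ times. There are at most $SH$ inner nodes. The loop therefore stops in fewer than $J$ steps, with no active node.

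*Credits.* A push of mass $c$ at $(z,a)$ gives each node $z'$ the credit $(1-16\kappa)\,c\,P(z'\mid z,a)\,v(z')$, with labels taken at the start of the step. By Lemma 2(b) and $cv(z)=\tau$, the credits of one push total between $(1-37\kappa)\tau$ and $\tau$.

Let $\mathrm{In}(z)$ be the total credit received by $z$. Let $\mathrm{Out}(z)$ be $\tau$ times the number of pushes at $z$, and let $\mathrm{Out}_h$ be its sum over level $h$. Then $\mathrm{Out}_H=0$ and
$$(1-37\kappa)\,\mathrm{Out}_h\le\sum_{z\text{ of level }h+1}\mathrm{In}(z). \tag{4}$$
We bound $\mathrm{In}(z)$ for each kind of node. A node of level $H$ that is not a sink has label $0$ and receives nothing.

While a sink is open, its accumulated credit equals $(1-16\kappa)x(z)$. This is at most $\hat x(z)+\tau<\theta+\tau$. One more push adds at most $\tau$, and a closed node receives nothing. As $2\tau\le\theta$,
$$\mathrm{In}(z)\le\min\{d^\pi(z),2\theta\}\qquad\text{for every sink }z. \tag{5}$$

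For an inner node $z\ne o$, track the balance
$$\phi=v(z)\big((1-16\kappa)x(z)-y(z)\big).$$
It starts at $0$, rises by each credit, and falls by $\tau$ at each push at $z$. It is multiplied by $1-\kappa$ at each relabel of $z$, and by $0$ when $z$ closes.

Just before $z$ receives a credit it is inactive, because its level is larger than that of the pushing node. At that moment $\phi\le v(z)(\hat x(z)+\tau-y(z))<2\tau$. Hence $\phi\le3\tau$ at all times. Each relabel removes at most $3\kappa\tau$ from the balance. At most $3\tau$ is removed at closing or, if $z$ never closes, remains at the end. Therefore
$$\mathrm{In}(z)\le\mathrm{Out}(z)+3\kappa\tau\cdot\frac{\iota-1}{\kappa}+3\tau=\mathrm{Out}(z)+3\iota\tau. \tag{6}$$

Insert (5) and (6) in (4) and iterate over $h$. Since $(1-37\kappa)^H\ge1/2$ and $SH\iota\tau=S\theta_*$,
$$\mathrm{Out}_0\le2\sum_{z\text{ sink}}\min\{d^\pi(z),2\theta\}+6S\theta_* .$$

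*The root label.* From now on, $v$ denotes the final labels. Labels only decrease, so each push at the root had mass at most $\tau/v(o)$, which gives $v(o)y(o)\le\mathrm{Out}_0$. The root ends inactive, so $v(o)(1-y(o))<\tau$. Thus $v(o)\le\mathrm{Out}_0+\tau$, which is at most the right side of (3).

Finally, $v(z)$ bounds the probability that $\pi'$, started at $z$, visits a sink and no closed node, counting $z$ itself. This is immediate for closed nodes, open sinks, and the remaining nodes of level $H$. For open inner nodes it follows from Lemma 2(b) by backward induction on the level. Taking $z=o$ proves (3). ∎

A node can close in only a few rounds, because each closing multiplies its coverage. This turns Lemma 3 into a guarantee for the list $\Psi$. Let $\nu(z)$ be the average of $d^\pi(z)$ over $\pi\in\Psi$.

**Lemma 4.** *For every policy $\pi'$ and every $\theta\in\mathcal T$,*
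$$\mathbb P_{\pi'}\big(\text{the trajectory contains a node with }\nu(z)<\theta/G\big)\le16S\theta .$$

*Proof.* Consider the $R$ calls at scale $\theta$, and write $M_r=\sum_{j<r}d^{\pi^j}$. Since $|\mathcal T|\le\iota$, we have $\nu\ge2M_{R+1}/G$. A node with $\nu(z)<\theta/G$ therefore has $M_r(z)<\theta/2$ for all $r$. By Lemma 2(a), it is a sink in every round.

By Lemma 3, the first round in which $z$ closes raises $M_r(z)$ to at least $\theta$. Each later such round multiplies it by at least $3/2$. As $M_r\le R+1$, the node closes in at most $1+\log_{3/2}((R+1)/\theta)\le\iota$ rounds. Any fixed trajectory thus contains a closed node in at most $H\iota=R/2$ rounds.

Let $p$ be the probability in the statement. Every trajectory counted by $p$ belongs to the event in (3) in at least $R/2$ rounds. Summing (3) over the rounds gives
$$\frac R2\,p\le2\sum_{z\in Z}\ \sum_{r:\ z\text{ is a sink in round }r}\min\{d^{\pi^r}(z),2\theta\}+7RS\theta .$$
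Fix $z$, and let $r$ be the last round in which it is a sink. The earlier terms of the inner sum total at most $M_r(z)\le2\theta$, and the last term is at most $2\theta$. Hence $p\le16SH\theta/R+14S\theta\le16S\theta$. ∎

We can now bound the error of the output policy.

**Theorem 5.** *Algorithm 1 is $(\alpha,\beta)$-PAC.*

*Proof.* Let $\pi^*$ be an optimal policy. Call $z\in Z$ *covered* if $\nu(z)\ge\theta_*/G$. Split the covered nodes of a level into those with $\nu\ge1/G$ and the bands $\theta/(2G)\le\nu<\theta/G$ for $\theta\in\mathcal T\setminus\{\theta_*\}$. Lemma 4 gives
$$\sum_{z\text{ covered, of level }h}\frac{d^{\pi^*}(z)}{\nu(z)}\le G+\sum_{\theta\in\mathcal T}\frac{2G}\theta\cdot16S\theta\le\Gamma . \tag{7}$$

When level $h$ is processed in step 2, $\hat\pi$ is already fixed on all later levels. Put $\bar k=n_1\nu(z)/A$. The score of $a$ at $z$ is a sum of independent $[0,1]$ variables with total mean $\bar k\,Q^{\hat\pi}(z,a)/H\le\bar k$. By Lemma 1 and (2), with probability at least $1-\beta/2$, every covered node satisfies
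$$\Delta(z):=\max_aQ^{\hat\pi}(z,a)-Q^{\hat\pi}(z,\hat\pi(z))\le\frac H{\bar k}\Big(4\sqrt{\iota\bar k}+4\iota+\frac{2\iota}\eta\Big)\le4H\sqrt{\frac{\iota A}{n_1\nu(z)}}+\frac{6H\iota A}{\eta n_1\nu(z)} .$$

Let $\tilde\pi$ be the history-dependent policy that follows $\pi^*$ until it reaches an uncovered node, and follows $\hat\pi$ from that node on. By Lemma 4,
$$F(\tilde\pi)\ge F^*-16HS\theta_*\ge F^*-\alpha/2 .$$
The performance difference identity (Kakade and Langford, 2002), obtained by telescoping the value function of $\hat\pi$, gives
$$F(\tilde\pi)-F(\hat\pi)=\mathbb E_{\tilde\pi}\sum_{h=1}^H\big(Q^{\hat\pi}(z_h,a_h)-Q^{\hat\pi}(z_h,\hat\pi(z_h))\big)\le\sum_{z\text{ covered}}d^{\pi^*}(z)\Delta(z).$$
By (7) and the Cauchy–Schwarz inequality on each level, the last sum is at most
$$4H^2\sqrt{\frac{\iota A\Gamma}{n_1}}+\frac{6H^2\iota A\Gamma}{\eta n_1}\le\frac\alpha4+\frac\alpha4 .$$
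Adding the failure probability of Lemma 2 completes the proof. ∎

## 5 Privacy Proof

In this section the users are arbitrary trees, and we do not assume the event of Lemma 2.

**Theorem 6.** *Algorithm 1 is $\epsilon$-JDP.*

We compare the real run with a run in which the protected user contributes nothing but all noise is still added. The next lemma bounds the likelihood ratio after averaging over the secret action.

**Lemma 7.** *Let $b$ be uniform on a set of size $B$, and let $\eta=\min\{1,B\epsilon/6\}$. Suppose the numbers $\Lambda_b$ have one of the following forms.*

*(i) All of them equal $1$, except for one that lies in $[e^{-\eta},e^\eta]$.*

*(ii) $\Lambda_b=p_b(\omega)/p(\omega)$ for a fixed option $\omega$. Here $p$ and $p_b$ are the laws of the exponential mechanism with scores $q$ and $q+g_b\mathbf 1_{\Omega_b}$, where $g_b\in[0,1]$ and the sets $\Omega_b$ are pairwise disjoint.*

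*Then $e^{-\epsilon/2}\le\mathbb E\Lambda_b\le e^{\epsilon/2}$.*

*Proof.* We show that $|\mathbb E\Lambda_b-1|\le(e^\eta-1)/B$. This is clear in case (i). In case (ii),
$$\Lambda_b=\frac{\exp(\eta g_b\mathbf 1[\omega\in\Omega_b])}{1+p(\Omega_b)(e^{\eta g_b}-1)} .$$
At most one $\Omega_b$ contains $\omega$. For that $b$ we have $\Lambda_b\le e^\eta$, and for all others $\Lambda_b\le1$. This gives the upper bound. For the lower bound, use $\Lambda_b\ge1-p(\Omega_b)(e^\eta-1)$ and $\sum_bp(\Omega_b)\le1$.

Finally, $(e^\eta-1)/B\le2\eta/B\le\epsilon/3$. For $\epsilon\le1$, the interval $[1-\epsilon/3,1+\epsilon/3]$ lies inside $[e^{-\epsilon/2},e^{\epsilon/2}]$. ∎

*Proof of Theorem 6.* Let the transcript $W$ list all census values, all outputs of the exponential mechanism, and all releases of the tree counters. It determines every policy, label, block boundary and step of the algorithm.

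Each episode has its own independent coins: the index of its policy in the list, the coins used to execute policies, and its probe action. Which census, pool or planning batch an episode belongs to is fixed in advance.

Fix $t$, and fix the trees and coins of all other users. The trajectory of each of those users is then a function of the part of $W$ that precedes its episode. Let $p_\varnothing$ be the density of $W$ when episode $t$ keeps its position but is omitted from every count and score. This density does not depend on user $t$.

Now give user $t$ a tree $u$, and fix a transcript $w$. Conditional on that user's coins, the density of $w$ is the product of the conditional densities of the successive releases. Write it as $p_\varnothing(w)\Lambda$. Only releases to which episode $t$ contributes affect $\Lambda$.

If episode $t$ belongs to a census, it changes the vector of visit counts by $H$ in $\ell_1$ norm. Then $\Lambda\in[e^{-\epsilon/2},e^{\epsilon/2}]$.

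Otherwise it is a probe. Fix all its coins except the probe action $b$. Its node $z$ at the probe level does not depend on $b$. If it belongs to a pool, only the pointer of $z$ can keep it, and that pointer never moves back. It therefore lies in at most one block, and that block is determined by $(w,t,z)$. There are four cases.

- It belongs to a pool but lies in no block. Then $\Lambda=1$.
- It lies in a selection block. It adds the label of its next node, a number in $[0,1]$, to the score of $b$ alone. This is case (ii) of Lemma 7, with $\Omega_b=\{b\}$.
- It lies in the second block of a push along an action $a$, where $a$ is determined by $w$. If $b\ne a$, then $\Lambda=1$. If $b=a$, it shifts one coordinate of at most $\iota$ counter releases by $1$, so $\Lambda\in[e^{-\eta},e^\eta]$. This is case (i).
- It belongs to step 2 of Algorithm 1. It adds a number in $[0,1]$ to the score of $b$ at $z$ alone. This is again case (ii).

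Apply Lemma 7 with $B=A$, and average over the remaining coins of user $t$. The density $p_u$ of $W$ satisfies
$$e^{-\epsilon/2}p_\varnothing(w)\le p_u(w)\le e^{\epsilon/2}p_\varnothing(w).$$
Hence $p_u\le e^\epsilon p_{u'}$ for any two trees $u,u'$.

As in the billboard argument of Hsu et al. (2016), the output policy and the other users' actions are a function of $W$ and of the trees and coins we fixed. Averaging over those coins proves the theorem. ∎

Theorems 5 and 6 together give our main result.

**Theorem 8.** *Algorithm 1 is $\epsilon$-JDP and $(\alpha,\beta)$-PAC. It uses*
$$n=\tilde O\Big(\frac{H^6SA}{\alpha^2}+\frac{H^8SA}{\alpha}+\frac{H^7S}{\alpha\epsilon}\Big)$$
*episodes, and a number of arithmetic and sampling operations polynomial in $n$.*

*Proof.* The number of episodes is $|\mathcal T|R(H+1)n_0+Hn_1$. From $A/\eta\le A+6/\epsilon$ we get $NA=\tilde O(H^2A+H/\epsilon)$. Also $1/\tau=\tilde O(SH^2/\alpha)$, $R=\tilde O(H)$ and $\Gamma=\tilde O(SH)$. Therefore
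$$n_0=\tilde O\Big(\frac{H^6SA}\alpha+\frac{H^5S}{\alpha\epsilon}\Big),\qquad n_1=\tilde O\Big(\frac{H^5SA}{\alpha^2}+\frac{H^3S(A+1/\epsilon)}\alpha\Big),$$
and the bound on $n$ follows. Each call of Flow makes at most $J\le n_0$ steps, each of polynomial cost. ∎

**Remark.** A learner that plays $\hat\pi$ in all later episodes remains $\epsilon$-JDP. With probability at least $1-\beta$, it has at most $n$ episodes that are not $\alpha$-optimal. Theorem 8 therefore also applies to the PAC definition of Vietri et al. (2020).

Fix $S,H,\alpha,\beta$, put $\epsilon=1/A$, and let $A$ grow. Then $n=\tilde O(A)$, whereas their Theorem 5 asserts $n=\tilde\Omega(A^2)$. The privacy term of that theorem is thus false under their definition of JDP. Their upper bounds are unaffected, as are lower bounds for models in which the protected user's action is public.

## 6 Lower Bound

Dann and Brunskill (2015) show that, even without privacy, $\Omega(SAH^2/\alpha^2)$ episodes are needed when $S\ge4$, $H\ge3$, and $\alpha,\beta$ are below absolute constants. The next theorem supplies the privacy term. Together they show that Theorem 8 is optimal up to logarithms and powers of $H$, even among $(\epsilon,\delta)$-JDP learners with $\delta\le\epsilon$.

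**Theorem 9.** *Let $S,H\ge2$ and $\alpha\le H/40$. Every $(\epsilon,\delta)$-JDP, $(\alpha,1/6)$-PAC learner uses*
$$n=\Omega\Big(\frac{SH^2}{\alpha(\epsilon+\delta)}\Big)$$
*episodes. If $\delta=0$, it uses $n=\Omega\big(SH^2\ln A/(\alpha\epsilon)\big)$ episodes.*

*Proof.* Put $\ell=S-1$, $L=\lfloor H/2\rfloor$ and $p=40\alpha/(HL)$, so that $pL\le1$. There are $\ell$ live states and one absorbing dead state. The initial state is uniform over the live states.

Draw an action $\omega(h,i)$ independently and uniformly for each $(h,i)\in[L]\times[\ell]$. At level $h\le L$ in live state $i$, the action $\omega(h,i)$ keeps the state. Every other action leads to the dead state with probability $p$ and otherwise keeps the state. At levels above $L$, the state does not change and live states pay reward $1$. All other rewards are $0$.

Suppose a deterministic policy disagrees with $\omega$ at $k_i$ levels in state $i$, and on a fraction $f$ of all pairs $(h,i)$. Since $pk_i\le1$, its loss is
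$$\frac{H-L}\ell\sum_i\big(1-(1-p)^{k_i}\big)\ge\frac H{2\ell}\sum_i\frac{pk_i}2=10\alpha f .$$
An $\alpha$-optimal policy therefore has $f\le1/10$. So there is a fixed pair $(h,i)$ with
$$\mathbb P\big(\hat\pi(h,i)=\omega(h,i)\big)\ge\frac56\cdot\frac9{10}=\frac34 .$$

Realize the users as follows. Each has a uniform live state and independent $\mathrm{Bernoulli}(p)$ bits $\xi_1,\dots,\xi_L$. At level $j\le L$, a wrong action leads to the dead state exactly when $\xi_j=1$. Let $U$ be the resulting sequence of trees. Obtain $U'$ by resetting $\xi_h$ to $0$ for every user whose live state is $i$.

The sequence $U'$ is independent of $\omega(h,i)$, so on $U'$ the learner guesses $\omega(h,i)$ with probability $1/A$. The two sequences differ in $X$ users, where $\mathbb EX=\bar X:=np/\ell$.

Changing one user moves the law of $\hat\pi$ by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation. Hence $3/4\le1/2+(\epsilon+\delta)\bar X$, so $\bar X\ge1/(4(\epsilon+\delta))$.

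If $\delta=0$, group privacy and Markov's inequality give
$$\frac34\le\mathbb P(X>8\bar X)+\frac{e^{8\epsilon\bar X}}A\le\frac18+\frac{e^{8\epsilon\bar X}}A .$$
Thus $\bar X\ge\ln(5A/8)/(8\epsilon)\ge\ln A/(32\epsilon)$.

Both claims follow from $n=\bar X\ell HL/(40\alpha)\ge\bar XSH^2/(240\alpha)$. ∎

## 7 Other Approaches

The secret index of Lemma 7 can also be the entire action sequence. This removes the need for a cover and for the Markov property. It gives the optimal privacy term, at the price of a non-private term exponential in $H$.

**Theorem 10.** *Let $\Pi$ be a finite class of deterministic policies, possibly history-dependent. Let the users be drawn independently from any distribution over trees. There is an $\epsilon$-JDP learner that, with probability at least $1-\beta$, returns a policy within $\alpha$ of the best in $\Pi$, using*
$$n=O\Big(\Big(\frac{H^2A^H}{\alpha^2}+\frac H{\alpha\epsilon}\Big)\ln\frac{4|\Pi|}\beta\Big)$$
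*episodes.*

*Proof.* Put $B=A^H$ and $\eta=\min\{1,B\epsilon/6\}$. In each episode play an independent uniform action sequence $b$. An episode adds its total reward, divided by $H$, to the score of every $\pi\in\Pi$ that would have played the same actions along the observed trajectory. Output a draw from the exponential mechanism.

On a fixed tree, each $\pi$ produces exactly one action sequence. The sets $\Omega_b$ of policies producing $b$ are therefore disjoint. Lemma 7(ii) applies, and JDP follows as in the proof of Theorem 6.

Put $\bar k=n/B$ and $\iota'=\ln(4|\Pi|/\beta)$. The score of $\pi$ has mean $\bar kF(\pi)/H$. By Lemma 1, a union bound over $\Pi$, and (2), with probability at least $1-\beta$ the loss is at most
$$4H\sqrt{\iota'/\bar k}+\frac{5H\iota'}{\eta\bar k}.$$
This is at most $\alpha$ once $n\ge64H^2B\iota'/\alpha^2+10HB\iota'/(\eta\alpha)$. To finish, use $B/\eta\le B+6/\epsilon$ and $\alpha\le H$. ∎

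For $H=1$ this is policy learning in contextual bandits, and the privacy term is $\ln|\Pi|/(\alpha\epsilon)$, as it would be with full feedback. In particular, finding an $\alpha$-optimal arm among $A$ has privacy term $O(\ln A/(\alpha\epsilon))$ under JDP. This bears on the lower bound of Vietri et al. (2020), whose proof passes through private best-arm identification.

Now take $\Pi$ to be all $A^{SH}$ deterministic Markov policies. When $\epsilon\le\alpha/(HA^H)$, the privacy term in Theorem 10 dominates, and it matches Theorem 9.

**Corollary 11.** *Let $S,H\ge2$, $\alpha\le H/40$ and $\epsilon\le\alpha/(HA^H)$. The least number of episodes used by an $\epsilon$-JDP, $(\alpha,1/6)$-PAC learner is*
$$\Theta\Big(\frac{SH^2\ln A}{\alpha\epsilon}\Big).$$

## 8 Conclusion

For a fixed horizon, the sample complexity of jointly private tabular reinforcement learning is $\tilde\Theta(SA/\alpha^2+S/(\alpha\epsilon))$. Up to logarithms, privacy is free whenever $\epsilon\ge\alpha/A$, and actions are paid for only in the statistical term.

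Two questions remain. We do not know whether the privacy term $SH^2\ln A/(\alpha\epsilon)$ can be attained together with a non-private term polynomial in $H$. We also have not determined the optimal regret, where uniformly random probe actions have a cost of their own.

## A Proof of Lemma 2

Fix a call of Flow and condition on everything before it. Each use below of Lemma 1, of (2), or of a Laplace tail bound fails with probability at most $2e^{-\iota}$. There are polynomially many uses over all calls, so all succeed with probability at least $1-\beta/2$. Lemma 1 is always applied with $\lambda=\kappa$. We use
$$\kappa N\ge\iota/\kappa\ge400,\qquad \kappa N\ge\iota^3/\eta\ge2\iota/\eta,\qquad cK\ge N\ \text{ for every block mass }c .$$

**The census.** Apply Lemma 1 to each visit count, and bound each Laplace variable in absolute value by $2H\iota/\epsilon$. Then
$$|m(z)-M(z)|\le\kappa M(z)+\frac R{n_0}\Big(\frac\iota\kappa+\frac{2H\iota}\epsilon\Big).$$
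Since $\eta\le A\epsilon/6$, the expression in parentheses is at most $NA$. Also $R/n_0\le\kappa\tau/(NA)$. The last term is thus at most $\kappa\tau\le\kappa\theta$, which proves the inequality in (a).

That inequality implies $(1-\kappa)M(z)\le(1+\kappa)\,\mathrm{cap}(z)$, which gives the rest of (a). It also implies $|M(z)/m(z)-1|\le3\kappa$ at inner nodes in $Z$. At the root, $M=m=r$.

**Block sizes.** Apply Lemma 1 to every interval $I$ of every pool, every node $z$ of that pool's level, and every action $a$. The number $k$ of episodes in $I$ that visit $z$ and have probe action $a$ satisfies
$$|k-\bar k|\le\kappa\bar k+\iota/\kappa,\qquad\text{where }\bar k=\frac{|I|\,M(z)}{rA}.$$
Since this holds for all intervals, it holds for the adaptively chosen ones. For a block of mass $c$ we have $|\bar k-cK|\le3\kappa cK+1$. Therefore
$$|k-cK|\le6\kappa cK. \tag{8}$$

**Fresh next nodes.** Now condition also on the census, and on the probe-level node and probe action of every pool episode. The next nodes are independent, with laws $P(\cdot\mid z,a)$. The algorithm inspects each of them at most once, and decides to inspect it without having seen it. When a next node is inspected, its conditional law given the run so far is therefore still $P(\cdot\mid z,a)$.

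**Selections.** We prove (b) by induction on the steps. Its first assertion holds initially, because inner nodes have label $1$. Lowering the labels of other nodes preserves it.

Consider a step at $z$, and put $\rho_a=Pv(z,a)/v(z)$. By induction $\rho_a\le1$. The conditional mean of $q(a)$ is $k\,Pv(z,a)$, and $cK\,Pv(z,a)=N\rho_a$. By (8) and Lemma 1,
$$|q(a)-N\rho_a|\le6\kappa N+\kappa(1+6\kappa)N+\iota/\kappa\le9\kappa N .$$
By (2), the selected option has score within $2\iota/\eta\le\kappa N$ of the maximum.

If $\bot$ is selected, then $q(a)\le(1-10\kappa)N$ for all $a$. Hence $\rho_a\le1-\kappa$ for all $a$, and the relabel preserves the first assertion. If an action $a$ is selected, then $q(a)\ge(1-12\kappa)N$, so $\rho_a\ge1-21\kappa$. This proves (b).

**The counter.** Let $C(z')$ be the exact running total in coordinate $z'$. It is a sum of adapted indicators. By (8), after each push their conditional means total between $(1-6\kappa)Kx(z')$ and $(1+6\kappa)Kx(z')$.

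Bound every Laplace variable of the counter in absolute value by $\iota^2/\eta$. Then $|\tilde C(z')-C(z')|\le\iota^3/\eta\le\kappa N$. Lemma 1 holds uniformly in time, so after every push
$$\big|\tilde C(z')/K-x(z')\big|\le8\kappa x(z')+2\kappa\tau .$$
Substituting into $\hat x=(1-8\kappa)\tilde C/K-\tau/2$ gives $(1-16\kappa)x-\tau\le\hat x\le x$ on $Z$. Before the first push, $\hat x=x=0$ on $Z$, and at the root $\hat x=x=1$ throughout. This proves (c). ∎
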